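\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\lbar}{\overline\lambda}
\newcommand{\llow}{\underline\lambda}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Ridgeless Kernel Specification Testing\\ with Auxiliary Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral regularized specification tests invert a kernel operator estimated from $N$ auxiliary covariates. Existing theory requires the ridge $\lambda$ to dominate the error of this estimate. We ask whether the ridge is needed at all. The studentized statistic has a limit as $\lambda\downarrow0$, in which $N$ is the only smoothing parameter, and we show that this limit is still asymptotically standard normal under the null. Its power has a phase transition. Suppose that the kernel has eigenvalues of order $j^{-1/s}$ and is equally rough at all points, that the departure has source regularity $r$, and that $n$ responses are observed. For $s>1/2$, the ridgeless test attains the rate $n^{-4r/(4r+s)}$ of the optimally regularized test. At $s=1/2$ the worst-case rate loses a logarithmic factor, and for $s<1/2$ the index $s$ in the rate must be replaced by $(2-3s)/(2-2s)$. Sobolev kernels suffer no loss. More generally, we determine the worst-case detection boundary as a function of $N$ and $\lambda\ge0$. The main tool is a sharp lower bound on the distance from a fixed element of a reproducing kernel Hilbert space to the span of $N$ random kernel sections. It assumes neither concentration of the features nor locality of the kernel.
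\end{abstract}

\section{Introduction}

Conclusions drawn from a parametric regression model are only as reliable as its form, and specification tests check that form against nonparametric alternatives. Let $Y\in\mathbb R$ be a response, let $X\in\mathcal X\subset\mathbb R^p$ have distribution $P_X$, and let $\{g(\cdot,\theta):\theta\in\Theta\subset\mathbb R^d\}$ be the model. With $\theta^\star$ the population least-squares parameter, put $\mathbf f(x):=\E(Y\mid X=x)-g(x,\theta^\star)$. Given $n$ independent copies of $(X,Y)$, we test
\begin{equation}\label{eq:problem}
H_0:\mathbf f=0\qquad\text{versus}\qquad
H_1(\mathcal F,\Delta_n):\ \mathbf f\in\mathcal F,\quad\|\mathbf f\|_{L^2(P_X)}^2\ge\Delta_n .
\end{equation}
The detection boundary of a test is the order of the smallest $\Delta_n$ at which it has uniform power.

Kernel tests for \eqref{eq:problem} embed the residuals in a reproducing kernel Hilbert space (RKHS) \citep{muandet}. A fixed kernel gives little weight to oscillating departures. In distribution testing this is corrected by a regularized inverse of the kernel integral operator \citep{bly,hsl}. \citet{sang} carried the correction over to regression. Their spectral regularized moment restriction (SRMR) test estimates the operator from $N$ auxiliary covariates and inverts it with a ridge $\lambda>0$. For eigenvalues of order $j^{-1/s}$ and source regularity $r$, it attains the boundary $n^{-4r/(4r+s)}$, which they show to be minimax optimal when $r\ge s/4$.

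These analyses compare the estimated inverse with its population version, and so the ridge must be large relative to the estimation error. \citet{sang} assume that
\begin{equation}\label{eq:old}
N\lambda^s/\log(1/\lambda)\to\infty,
\end{equation}
and the general power criterion of \citet{hs} is applied with $N$ at least of order $\lambda^{-1}\log(1/\lambda)$. The numerical results of \citet{sang} suggest that much less may be needed. Their simulations include $(N,\lambda)=(500,10^{-6})$ and $(50,10^{-4})$ with $s=1/2$. In both cases $N\lambda^s=1/2$, yet the test has nearly nominal size and substantial power. In their data example, the $p$-values change little when $\lambda$ is divided by one hundred, while they change visibly with $N$.

This leads to the question studied here. \emph{Can the ridge be removed, leaving the auxiliary sample to regularize the test by itself?}

At $\lambda=0$, the test uses only those functions in the RKHS that vanish at every auxiliary point. Its signal is the squared error of the best quadrature rule on these points for the functional $h\mapsto\int h\mathbf f\,dP_X$. The test therefore loses power if this rule is too accurate, and we need a \emph{lower} bound on the quadrature error for each individual $\mathbf f$.

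The available results do not supply such a bound for a general kernel. The lower bound of \citet{bach} concerns the worst functional for the given nodes, and those of \citet{hknv} rest on special structure of the kernel. For Sobolev spaces one places bumps between the nodes \citep{novak,bandoni}, and random nodes attain the resulting order \citep{ks}. \citet{long} give upper bounds, up to logarithms, and saturation results for noiseless kernel regression. A separate literature shows that a random projection acts on average like a ridge. This is proved for features satisfying concentration or hypercontractivity conditions \citep{dllm,mmm,ms} and for determinantal sampling \citep{fanuel}. Independent draws from a fixed design contain very close pairs, and we shall see that such pairs can change the rate.

\subsection{Contributions and Overview}

\noindent$\bullet$ \textbf{Implicit regularization.} We bound the residual operator behind the test from above and below by population ridge operators (Theorem~\ref{thm:ridge}). For kernels that are equally rough at all points, the squared quadrature error for every fixed $\mathbf f\ne0$ is at least of order $N^{-\max\{1/s,\,2/s-2\}}$ in probability, with a logarithmic correction at $s=1/2$. This order cannot be improved.

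\medskip
\noindent$\bullet$ \textbf{Calibration.} Normal critical values remain valid for arbitrarily small $\lambda$, including $\lambda=0$ (Theorem~\ref{thm:null}). Condition \eqref{eq:old} is not needed.

\medskip
\noindent$\bullet$ \textbf{Detection boundaries.} We obtain the boundary for every $\lambda\ge0$ and prove it sharp in the worst case over kernels (Theorems~\ref{thm:power} and~\ref{thm:sharp}). Within the class of equally rough kernels, the ridge can always be removed without changing the rate if and only if $s>1/2$. For Sobolev kernels it can be removed at every $s$. Under the kernel assumptions of \citet{sang} alone, their rate holds with \eqref{eq:old} weakened to $N\lambda^s\ge1$.

\medskip
Section~\ref{sec:stat} defines the statistic, Section~\ref{sec:theory} states the results, and Section~\ref{sec:concl} concludes. The appendices contain the error analysis, the proofs and a further example.

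\subsection{Notation}

We write $\ip\cdot\cdot$ and $\|\cdot\|_K$ for the inner product and norm of the RKHS $\HH_K$, and $K_x:=K(x,\cdot)$. The norm of $L^2(P_X)$ is $\|\cdot\|_{L^2}$, the Euclidean norm is $\|\cdot\|_2$, and the operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{HS}$. The order on self-adjoint operators is $\preceq$. Constants $c,C>0$, including those hidden in $\lesssim$ and $\asymp$, may change from line to line. They do not depend on $n$, $N$, $\lambda$ or the particular alternative.

\section{Kernel Statistics with a Vanishing Ridge}\label{sec:stat}

\subsection{The Residual Operator and the Test}

Let $K$ be a bounded continuous positive semidefinite kernel, and take $\mathcal X$ to be the support of $P_X$. Let $I_K:\HH_K\to L^2(P_X)$ be the inclusion, and put $L:=I_K^*I_K$ and $\mathcal L:=I_KI_K^*$. The eigenpairs of $\mathcal L$ are $(\sigma_j,\phi_j)$, with $\sigma_j$ nonincreasing and $\|\phi_j\|_{L^2}=1$. Given auxiliary covariates $D=\{X_{0\ell}\}_{\ell=1}^N$, let $L_D:=N^{-1}\sum_\ell K_{X_{0\ell}}\otimes K_{X_{0\ell}}$. For $\lambda,t>0$, define
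\[
R_{D,\lambda}:=\lambda(L_D+\lambda I)^{-1},\qquad G_t:=t(L+tI)^{-1}.
\]
As $\lambda\downarrow0$, $R_{D,\lambda}$ converges to the orthogonal projection $R_{D,0}$ onto the functions vanishing on $D$. For $\lambda\ge0$, set
\[
K_{D,\lambda}(x,x'):=\ip{K_x}{R_{D,\lambda}K_{x'}}
=K(x,x')-K_{xD}(K_{DD}+N\lambda I)^{+}K_{Dx'},
\]
where the subscripts indicate kernel matrices and $+$ is the pseudoinverse. With $\widehat\epsilon_i:=Y_i-g(X_i,\widehat\theta)$, let
\[
\widehat\eta:=\frac{\sum_{i\ne j}K_{D,\lambda}(X_i,X_j)\widehat\epsilon_i\widehat\epsilon_j}{n(n-1)},\qquad
\widehat v^{\,2}:=\frac{\sum_{i\ne j}K^2_{D,\lambda}(X_i,X_j)\widehat\epsilon_i^{\,2}\widehat\epsilon_j^{\,2}}{n(n-1)},
\]
and
\begin{equation}\label{eq:test}
\widehat S:=\frac{n\widehat\eta}{\sqrt2\,\widehat v},\qquad T_{N,\lambda}:=\mathbf 1\{\widehat S>z_{1-\alpha}\},
\end{equation}
where $z_{1-\alpha}$ is the standard normal quantile. Rescaling $K_{D,\lambda}$ does not change $\widehat S$. Hence $T_{N,\lambda}$ is exactly the SRMR test of \citet{sang} when $\lambda>0$. We call $T_{N,0}$ the \emph{ridgeless test}.

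Write $\rho:=N\lambda$ and $|h|_D^2:=\|h\|_K^2+\rho^{-1}\sum_\ell h^2(X_{0\ell})$. For $\rho=0$, this means $\|h\|_K^2$ if $h$ vanishes on $D$ and $\infty$ otherwise. We shall use the standard variational formulas
\begin{equation}\label{eq:var}
\ip\mu{R_{D,\lambda}\mu}
=\min_{w\in\mathbb R^N}\Big\{\Big\|\mu-\sum_\ell w_\ell K_{X_{0\ell}}\Big\|_K^2+\rho\|w\|_2^2\Big\}
=\sup_{h\ne0}\frac{\ip\mu h^2}{|h|_D^2}.
\end{equation}
They show that $0\preceq R_{D,\lambda}\preceq I$, that this operator increases with $\rho$, and that it decreases when points are added with $\rho$ fixed. Note also that $G_t\preceq G_{ct}\preceq cG_t$ for $c\ge1$. If $\widehat\theta$ is replaced by $\theta^\star$, the conditional mean of $\widehat\eta$ given $D$ is \eqref{eq:var} with $\mu=I_K^*\mathbf f$.

\subsection{Two Effective Regularization Levels}

Suppose that $\sigma_j\asymp j^{-1/s}$ with $0<s<1$, and put
\[
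\beta:=\frac1s-1,\qquad\Lambda(y):=1+\int_1^yu^{\beta-2}\,du\quad(y\ge1).
\]
Splitting the integral at $b$ and rescaling gives
\begin{equation}\label{eq:doubling}
\Lambda(by)\le Cb^\beta\Lambda(y),\qquad b,y\ge1.
\end{equation}
The noise and the signal of the test are governed, respectively, by
\begin{equation}\label{eq:eff}
\lbar:=\lambda+N^{-1/s}\qquad\text{and}\qquad
\llow:=\frac{\lbar}{\Lambda(y_*)},\quad\text{where }y_*:=\min\big\{N,(\lbar/\lambda)^{1/\beta}\big\}.
\end{equation}
The two levels have the same order if $s>1/2$ or if $\lambda\gtrsim N^{-1/s}$. For $\lambda=0$ we have $y_*=N$, and
\begin{equation}\label{eq:eff0}
\llow\asymp
\begin{cases}
N^{-1/s},&s>1/2,\\
N^{-2}/\log N,&s=1/2,\\
N^{2-2/s},&s<1/2.
\end{cases}
\end{equation}

The form of $\Lambda$ has a simple explanation, made rigorous in Lemma~\ref{lem:pairs}. Divide the domain into $Ny$ cells of equal mass. About $N/y$ pairs of auxiliary points then share a cell. The kernel sections of such a pair can be at squared distance $(Ny)^{-\beta}$, so their difference is $y^\beta$ times more precise than that of typical neighbours. The pairs at scale $y$ thus have relative precision $y^{\beta-1}$, and $\Lambda$ adds these contributions over dyadic scales. The closest pairs dominate when $\beta>1$, that is, when $s<1/2$.

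\section{Calibration and Detection without a Ridge}\label{sec:theory}

Fix $0<\alpha<1$ and $r,B>0$. Following \citet{sang}, we take alternatives from
\[
\mathcal F_{r,B}:=\{\mathbf f=\mathcal L^ru:\ \|u\|_{L^2}\le1,\ \|\mathbf f\|_{L^\infty(P_X)}\le B\}.
\]

\begin{assumption}[Auxiliary covariates]\label{as:aux}
The sample $D$ is i.i.d.\ from $P_0$ and independent of the labeled data, and $\underline c\le dP_0/dP_X\le\overline c$ for constants $0<\underline c\le1\le\overline c$.
\end{assumption}

\begin{assumption}[Model, noise and estimator]\label{as:model}
(i) The set $\Theta$ is convex, and $g(x,\cdot)$ is twice continuously differentiable. Uniformly over $\Theta$, the norms of its gradient and Hessian are at most $M_J(x)$ and $M_H(x)$, where $M_J\in L^2(P_X)$ and $M_H\in L^1(P_X)$.
(ii) The noise $e:=Y-\E(Y\mid X)$ satisfies $0<c_e\le\E(e^2\mid X)\le C_e$ and $\E(e^4\mid X)\le C_e^2$.
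(iii) The parameter $\theta^\star$ is unique, and $\widehat\theta\in\Theta$ is computed from the labeled data. We have $\sqrt n\|\widehat\theta-\theta^\star\|_2=O_p(1)$ under each null model and uniformly over the models with $\mathbf f\in\mathcal F_{r,B}$.
\end{assumption}

These two assumptions are taken from \citet{sang}. Our conditions on the kernel involve the pointwise effective dimension
\[
\mathcal N_x(t):=\ip{K_x}{(L+tI)^{-1}K_x}=\sum_j\frac{\sigma_j}{\sigma_j+t}\phi_j^2(x).
\]

\begin{assumption}[Kernel regularity]\label{as:kernel}
The operator $\mathcal L$ is injective, $\sigma_j\asymp j^{-1/s}$ for some $0<s<1$, and $\mathcal N_x(t)\le C_Kt^{-s}$ for all $x\in\mathcal X$ and $t>0$.
\end{assumption}

The last condition is implied by the uniform bound on the eigenfunctions that \citet{sang} impose. For power at very small $\lambda$ we shall also use its converse.

\begin{assumption}[Homogeneity]\label{as:hom}
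There is $c_K>0$ such that $\mathcal N_x(t)\ge c_Kt^{-s}$ for all $x\in\mathcal X$ and $0<t\le1$.
\end{assumption}

Assumption~\ref{as:hom} is what we mean by a kernel that is equally rough at all points. If a transitive group preserves $K$ and $P_X$, then $\mathcal N_x(t)$ does not depend on $x$ \citep{long}, and both bounds follow from the eigenvalue decay. A change of density that is bounded above and below affects only the constants. Translation-invariant kernels on tori and zonal kernels on spheres with polynomial eigenvalue decay are therefore covered. Example~\ref{ex:inhom} shows that, without Assumption~\ref{as:hom}, the ridgeless test can fail against a fixed alternative.

We say that $K$ is of \emph{Sobolev type} if, after a change of variables, $\mathcal X$ is the unit cube, $P_X$ has a density bounded above and away from zero, and $\HH_K$ is $H^m$ or $H_0^m$ with an equivalent norm, for an integer $m>p/2$. Assumption~\ref{as:kernel} then holds with $s=p/(2m)$, by the classical eigenvalue asymptotics and the inequality $\|h\|_\infty\lesssim\|h\|_{L^2}^{1-s}\|h\|_{H^m}^{s}$. The three univariate kernels simulated by \citet{sang} are of this type, with $m=p=1$.

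\subsection{Implicit Regularization by the Auxiliary Sample}

Our first result compares the random operator $R_{D,\lambda}$ with the deterministic operators $G_t$.

\begin{theorem}\label{thm:ridge}
Suppose that Assumptions~\ref{as:aux} and~\ref{as:kernel} hold.
\begin{enumerate}
\item[(i)] For all $N\ge1$ and $\lambda\ge0$, we have $\E R_{D,\lambda}\preceq CG_{\lbar}$.
\item[(ii)] Under Assumption~\ref{as:hom}, for each $\varepsilon>0$ there are $c_\varepsilon>0$ and $N_\varepsilon$ such that, for all $N\ge N_\varepsilon$, $\lambda\ge0$ and $\mu\in\HH_K$,
\begin{equation}\label{eq:lower}
\PP\big\{\ip\mu{R_{D,\lambda}\mu}\ge c_\varepsilon\ip\mu{G_{\llow}\,\mu}\big\}\ge1-\varepsilon .
\end{equation}
\item[(iii)] If $\lambda\ge N^{-1/s}$, or if $K$ is of Sobolev type, then \eqref{eq:lower} holds with $\lbar$ in place of $\llow$ and without Assumption~\ref{as:hom}.
\end{enumerate}
\end{theorem}

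For a homogeneous kernel with $s>1/2$ and large $N$, the theorem gives
\[
cG_{N^{-1/s}}\preceq\E R_{D,0}\preceq CG_{N^{-1/s}}.
\]
This is the conclusion of \citet{dllm} up to constant factors, without their Hanson--Wright and stable-rank conditions. Part (ii) is the main step. Its proof bounds the cost of interpolating a given function at $N$ points by the cost of interpolating noise at $2N$ points. The latter cost is itself controlled by the same argument at higher frequencies, and the resulting recursion closes without a logarithmic loss.

\subsection{Null Distribution}

Let $N$ and $\lambda\ge0$ depend on $n$, and put $k_n:=\lbar^{\,-s}\asymp\min\{\lambda^{-s},N\}$. We call the tuning \emph{admissible} if
\[
k_n\to\infty\qquad\text{and}\qquad k_n=O(n^{2-\varepsilon})\ \text{ for some }\varepsilon>0.
\]
For the ridgeless test, $k_n=N$.

\begin{theorem}\label{thm:null}
Suppose that Assumptions~\ref{as:aux}--\ref{as:kernel} hold and the tuning is admissible. Under $H_0$, $\widehat S$ converges in distribution to $N(0,1)$. Hence $T_{N,\lambda}$ has asymptotic level $\alpha$.
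\end{theorem}

The theorem places no lower bound on $\lambda$ in terms of $N$. We work conditionally on $D$, and the studentization accounts for whatever conditional variance the auxiliary points produce.

\subsection{Detection Boundaries and Their Sharpness}

Define
\begin{equation}\label{eq:boundary}
a_n:=\frac{\lbar^{\,1-s/2}}n,\qquad
\mathfrak D_n(t):=\max\Big\{\frac{a_n}t,\ a_n^{2r/(2r+1)}\Big\}.
\end{equation}
Here $a_n$ is the order of the null standard deviation of $\widehat\eta$. The first term of $\mathfrak D_n$ comes from slowly varying departures and the second from rapidly oscillating ones.

\begin{theorem}\label{thm:power}
Suppose that Assumptions~\ref{as:aux}--\ref{as:kernel} hold and the tuning is admissible. Then
\[
\sup_{H_1(\mathcal F_{r,B},\Delta_n)}\PP(T_{N,\lambda}=0)\to0
\]
in each of the following cases:
\begin{enumerate}
\item[(i)] Assumption~\ref{as:hom} holds and $\Delta_n/\mathfrak D_n(\llow)\to\infty$;
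\item[(ii)] $\lambda\ge N^{-1/s}$ or $K$ is of Sobolev type, and $\Delta_n/\mathfrak D_n(\lbar)\to\infty$.
\end{enumerate}
\end{theorem}

Taking $\lambda=n^{-2/(4r+s)}$ in (ii) shows that $N\ge n^{2s/(4r+s)}$ auxiliary points suffice for the rate $n^{-4r/(4r+s)}$. The next theorem shows that the boundary in (i) cannot be improved by any diverging factor.

\begin{theorem}\label{thm:sharp}
Let $0<s<1$ and let $\varphi_n\to\infty$ arbitrarily slowly. There are a compact set $\mathcal X\subset\mathbb R$, a distribution $P_X=P_0$, and a kernel satisfying Assumptions~\ref{as:kernel} and~\ref{as:hom} with $|\phi_j|\equiv1$, none depending on $n$, for which the following holds. Take $g(x,\theta)=\theta\in\mathbb R$, let $\widehat\theta$ be the sample mean, and let $e\mid X\sim N(0,1)$. For all $r,B>0$, every admissible tuning and every $0<\Delta_n\le\min\{1,\mathfrak D_n(\llow)\}/\varphi_n$,
\[
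\liminf_{n\to\infty}\ \sup_{H_1(\mathcal F_{r,B},\Delta_n)}\PP(T_{N,\lambda}=0)\ge1-\alpha .
\]
\end{theorem}

Optimizing over $N$ at $\lambda=0$ answers the question in the introduction. Put $\widetilde s:=(2-3s)/(2-2s)$, and define $\Delta_n^*$ and $N_n^*$ by
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c}
&\Delta_n^*&N_n^*\\\hline
s>1/2&n^{-4r/(4r+s)}&n^{2s/(4r+s)}\\
s=1/2&\{(\log n)^{3/4}/n\}^{8r/(8r+1)}&\{n/(\log n)^{2r+1}\}^{2/(8r+1)}\\
s<1/2&n^{-4r/(4r+\widetilde s)}&n^{s/\{(1-s)(4r+\widetilde s)\}}
\end{array}
\]

\begin{corollary}\label{cor}
Suppose that Assumptions~\ref{as:aux}--\ref{as:kernel} hold.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:hom}, the ridgeless test with $N\asymp N_n^*$ has asymptotic level $\alpha$ and is uniformly consistent whenever $\Delta_n/\Delta_n^*\to\infty$.
\item[(ii)] If $\Delta_n/\Delta_n^*\to0$, there is a setting satisfying Assumptions~\ref{as:aux}--\ref{as:hom} in which the ridgeless test has asymptotic uniform power at most $\alpha$ for every admissible $N$.
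\item[(iii)] If $K$ is of Sobolev type, the ridgeless test with $N\asymp n^{2s/(4r+s)}$ has asymptotic level $\alpha$ and is uniformly consistent whenever $\Delta_nn^{4r/(4r+s)}\to\infty$.
\end{enumerate}
\end{corollary}

For $s<1/2$ we have $s<1/2<\widetilde s<1$, and $\widetilde s$ increases as $s$ decreases. Faster eigenvalue decay always improves the rate of the regularized test. For the ridgeless test, the worst-case exponent improves until $\sigma_j\asymp j^{-2}$ and deteriorates afterwards. The rate nevertheless remains faster than $n^{-2r/(2r+1)}$, the lower bound of \citet{sang} for the oracle kernel test that uses no auxiliary data.

\begin{remark}
The boundary also shows how much ridge is needed when $s\le1/2$. A weighted geometric mean of the two terms in \eqref{eq:boundary} gives
\[
\mathfrak D_n(\llow)\ge\big\{\Lambda(y_*)^{1-s/2}/n\big\}^{4r/(4r+s)},
\]
with equality when the terms agree. For $s\le1/2$ and $N\to\infty$, the factor $\Lambda(y_*)$ is bounded exactly when $\lambda\gtrsim N^{-1/s}$. The order of the condition $N\lambda^s\ge1$ is therefore necessary for the rate $n^{-4r/(4r+s)}$ to hold over all kernels, even over the homogeneous ones.
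\end{remark}

\begin{remark}
The kernel in Theorem~\ref{thm:sharp} has the form $K_1(u,u')+zz'K_2(u,u')$. It combines a rough main effect of $u$ with a very smooth interaction between $u$ and a binary covariate $z$. The departure responsible for the factor $\Lambda$ is simply an omitted main effect of $z$. Two auxiliary points with opposite $z$ and nearly equal $u$ form a matched pair, and a function that vanishes at many such pairs can have almost no $z$-effect. The accuracy of very close pairs is known to speed up the estimation of variances and treatment effects under random design \citep{shen,gaohan}. Here the same accuracy removes the signal.
\end{remark}

\section{Concluding Remarks}\label{sec:concl}

An auxiliary sample of size $N$ regularizes the SRMR test even when no ridge is added. Its effect on the noise is always that of a ridge $N^{-1/s}$. Its effect on the signal is the same for Sobolev kernels and for homogeneous kernels with $s>1/2$. In these cases $N$ can replace $\lambda$ as the smoothing parameter. One consequence is that a very small ridge should not be combined with as many auxiliary points as possible, since the boundary eventually grows with $N$.

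Several questions remain. The best $N$ depends on $r$ and $s$, and we have not studied adaptation. Theorem~\ref{thm:sharp} is a worst-case statement about this test, and it does not identify all kernels that suffer the loss. Finally, the tensor-product, Gaussian and inverse multiquadric kernels in the multivariate experiments of \citet{sang} do not have exactly polynomial eigenvalue decay, so our results do not cover them.

\appendix

\section{Error Analysis}\label{app:error}

In this section Assumptions~\ref{as:aux}--\ref{as:kernel} hold and the tuning is admissible. We reduce the behaviour of the test to that of the ratio
\[
\tau_n:=\ip\mu{R_{D,\lambda}\mu}/a_n,\qquad\mu:=I_K^*\mathbf f .
\]
We use Theorem~\ref{thm:ridge}(i), whose proof in Appendix~\ref{app:proofs} does not depend on this section. Write $R:=R_{D,\lambda}$, $k:=k_n\le N$, $\omega:=(\log k)^{2/s}$, and
\[
\Psi_x:=\lbar^{\,-1/2}R^{1/2}K_x,\qquad
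\Gamma:=\int\Psi_x\otimes\Psi_x\,dP_X(x)=\lbar^{\,-1}R^{1/2}LR^{1/2}.
\]

\begin{lemma}\label{lem:op}
(i) With probability tending to one, $\|\Gamma\|\le C\omega$ and $\sup_x\|\Psi_x\|_K^2\le C\omega k$. (ii) $\E\|\Gamma\|_{HS}^2\le Ck$. (iii) $\|\Gamma\|_{HS}^2\ge ck$ for every $D$.
\end{lemma}

\begin{proof}
\emph{(i).} Let $L_0:=\E L_D$, so that $\underline cL\preceq L_0\preceq\overline cL$. We use \citet[Proposition~6]{rr}. If $0<u\le\|L_0\|$ and $\ip{K_x}{(L_0+uI)^{-1}K_x}\le b$ for all $x$, it gives, with probability at least $1-2\delta$,
\[
\|(L_0+uI)^{-1/2}(L_0-L_D)(L_0+uI)^{-1/2}\|\le C(\sqrt y+y),\qquad y:=\frac{1+b}N\log\frac{4\Tr L_0}{u\delta}.
\]
Take $u=\omega\lbar\to0$ and $\delta=1/k$. Then $b\lesssim u^{-s}=k/(\log k)^2$, and so $y\lesssim1/\log k$. With probability tending to one, $L_D+uI\succeq(L_0+uI)/2\succeq\underline c(L+uI)/2$. On this event $R\preceq R_{D,u}\preceq CG_u$, and both bounds follow from Assumption~\ref{as:kernel}.

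\emph{(ii).} Split $D$ into two parts, each of size at least $N/3$. Let $R_1,R_2$ be their residual operators with the same $\rho=N\lambda$. They are independent, $R\preceq R_i$, and $\E R_i\preceq CG_{\lbar}$ by Theorem~\ref{thm:ridge}(i). The trace of a product of two positive operators increases in each factor. Hence
\[
\lbar^{\,2}\,\E\|\Gamma\|_{HS}^2=\E\Tr(LRLR)\le\E\Tr(LR_1LR_2)
\le C\sum_j\Big(\frac{\lbar\sigma_j}{\sigma_j+\lbar}\Big)^2\le C\lbar^{\,2}k .
\]

\emph{(iii).} Every $h$ with $|h|_D<\infty$ equals $R^{1/2}v$ for some $v$, depending linearly on $h$, with $\|v\|_K=|h|_D$. By the min--max principle, it suffices to find a subspace of dimension at least $k$ on which $\|h\|_{L^2}^2\ge c\lbar|h|_D^2$.

If $\lambda\le N^{-1/s}$, take the functions in $\operatorname{span}\{\phi_1,\dots,\phi_{2N}\}$ that vanish on $D$. They satisfy $\|h\|_{L^2}^2\ge\sigma_{2N}\|h\|_K^2$. Otherwise let $j=\lceil k\rceil$ and consider $\operatorname{span}\{\phi_1,\dots,\phi_{2j}\}$ with the $L^2$ norm. On this space, the quadratic form $N^{-1}\sum_\ell h^2(X_{0\ell})$ has trace at most $2\sup_x\mathcal N_x(\sigma_{2j})\le Cj$. It is therefore at most $C\|h\|_{L^2}^2$ on a subspace of dimension $j$. There $|h|_D^2\le(\sigma_{2j}^{-1}+C\lambda^{-1})\|h\|_{L^2}^2\le C\|h\|_{L^2}^2/\lbar$.
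\end{proof}

\begin{prop}\label{prop}
Consider a fixed null model, or any sequence of models with $\mathbf f\in\mathcal F_{r,B}$. If $\tau_n\to0$ in probability, then $\widehat S$ converges in distribution to $N(0,1)$. If $\tau_n\to\infty$ in probability, then $\widehat S\to\infty$ in probability.
\end{prop}

\begin{proof}
We separate the sample and parametric errors as in \citet{sang}, but we work conditionally on $D$. Fix $M$, and fix any sequence of auxiliary samples satisfying the bounds of Lemma~\ref{lem:op}(i) and $\|\Gamma\|_{HS}^2\le Mk$. These conditions hold with probability at least $1-C/M-o(1)$.

Put $\Psi_i:=\Psi_{X_i}$, $A_{ij}:=\ip{\Psi_i}{\Psi_j}$ and $\epsilon_i:=Y_i-g(X_i,\theta^\star)$. The conditional fourth moment of $\epsilon_i$ is bounded because $|\mathbf f|\le B$. Define
\[
\nu:=\E(\epsilon_1\Psi_1),\quad\zeta:=\|\nu\|_K^2=\frac{\tau_n\sqrt k}n,\quad
\xi_i:=\epsilon_i\Psi_i-\nu,\quad\Sigma:=\E(\xi_1\otimes\xi_1),\quad v:=\|\Sigma\|_{HS}.
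\]
Conditioning on $X_1$ gives $c_e\Gamma\preceq\Sigma\preceq\Sigma+\nu\otimes\nu\preceq C\Gamma$. Thus $v^2\asymp k$, $\|\Sigma\|\lesssim\omega$ and $\zeta\lesssim\omega$.

\emph{Sample error.} We have
\[
U:=\frac{\sum_{i\ne j}A_{ij}\epsilon_i\epsilon_j}{n(n-1)}=\zeta+\frac2n\sum_i\ip{\xi_i}\nu+W,\qquad
W:=\frac{\sum_{i\ne j}H_{ij}}{n(n-1)},\quad H_{ij}:=\ip{\xi_i}{\xi_j}.
\]
The linear term is $O_p(\sqrt{\omega\zeta/n})$. The statistic $W$ is degenerate, with $\E H_{12}^2=v^2$. By \citet[Proposition~3.2]{dejong}, $nW/(\sqrt2v)$ is asymptotically standard normal if
\begin{equation}\label{eq:clt}
\E(H_{12}H_{23}H_{34}H_{41})+n^{-1}\E(H_{12}^2H_{13}^2)+n^{-2}\E H_{12}^4=o(v^4).
\end{equation}
The first term equals $\Tr\Sigma^4\lesssim\omega^2k$. Moreover, $\E\|\xi_1\|_K^4\lesssim\omega^2k^2$, and $\E\ip{\xi_1}h^4\lesssim\E\ip{\Psi_1}h^4\lesssim\omega^2k\|h\|_K^4$ for every fixed $h$. It follows that
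\begin{equation}\label{eq:mom}
\E(H_{12}^2H_{13}^2)=\E\ip{\xi_1}{\Sigma\xi_1}^2\lesssim\omega^4k^2,\qquad\E H_{12}^4\lesssim\omega^4k^3 .
\end{equation}
Admissibility now implies \eqref{eq:clt}.

\emph{Parametric error.} Put $\delta:=\widehat\theta-\theta^\star$, $d_i:=\widehat\epsilon_i-\epsilon_i$ and $J_i:=\nabla_\theta g(X_i,\theta^\star)$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
|d_i|\le\|\delta\|_2M_J(X_i),\qquad|d_i+J_i^\top\delta|\le\|\delta\|_2^2M_H(X_i).
\end{equation}
With $S_i:=(n-1)^{-1}\sum_{j\ne i}\ip{\Psi_i}{\xi_j}$,
\[
\frac{\widehat\eta}{\lbar}-U=\frac2n\sum_id_iS_i+\frac2n\sum_id_i\ip{\Psi_i}\nu
+\frac{\|\sum_id_i\Psi_i\|_K^2-\sum_id_i^2\|\Psi_i\|_K^2}{n(n-1)}=:P_1+P_2+P_3 .
\]
Let $J_{ia}$ be a coordinate of $J_i$. Then $\|\E(J_{1a}\Psi_1)\|_K^2\le\|\Gamma\|\E J_{1a}^2\lesssim\omega$. The average $n^{-1}\sum_iJ_{ia}S_i$ is a centered $U$-statistic. Its first projection has variance $O(\omega^2)$ and its kernel has second moment $O(\omega^2k)$, so it is $O_p(\omega/\sqrt n+\omega\sqrt k/n)$. Also $\E(S_i^2\mid X_i)\lesssim\omega^2k/n$, so that $n^{-1}\sum_iM_H(X_i)|S_i|=O_p(\omega\sqrt{k/n})$. The second bound in \eqref{eq:taylor} yields $P_1=O_p(\omega/n+\omega\sqrt k/n^{3/2})$.

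The first bound in \eqref{eq:taylor} and the Cauchy--Schwarz inequality give $P_2=O_p(\sqrt{\omega\zeta/n})$. Since $\E\|n^{-1}\sum_iJ_{ia}\Psi_i\|_K^2\lesssim\omega+\omega k/n$ and $\|\Psi_i\|_K^2\lesssim\omega k$, the two bounds in \eqref{eq:taylor} give $P_3=O_p(\omega/n+\omega k/n^2)$. Finally, $\omega=o(\sqrt k)$, $\omega\sqrt k=o(n)$ and $\omega=o(\sqrt n)$, and
\[
\sqrt{\omega\zeta/n}\le(\omega/\sqrt k)^{1/2}(\zeta+\sqrt k/n).
\]
We conclude that $\widehat\eta/\lbar=\zeta+W+o_p(\zeta+\sqrt k/n)$.

\emph{Variance estimation.} Let $\widetilde v^{\,2}$ be the average of $A_{ij}^2\epsilon_i^2\epsilon_j^2$ over $i\ne j$. Its mean is $\|\Sigma+\nu\otimes\nu\|_{HS}^2=\{v+O(\omega)\}^2$. The bounds \eqref{eq:mom} also hold with $\epsilon_i\Psi_i$ in place of $\xi_i$, so its variance is $O(\omega^4k^2/n+\omega^4k^3/n^2)=o(k^2)$. By Minkowski's inequality and \eqref{eq:taylor},
\[
\Big(\frac{\widehat v}{\lbar}-\widetilde v\Big)^2\le\frac C{n^2}\sum_{i\ne j}A_{ij}^2M_J^2(X_i)\big\{\|\delta\|_2^2\epsilon_j^2+\|\delta\|_2^4M_J^2(X_j)\big\}
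=O_p\Big(\frac{\omega^2k}n+\frac{\omega^2k^2}{n^2}\Big)=o_p(k).
\]
Here we used $\E(A_{12}^2\mid X_1)\lesssim\omega^2k$ and $A_{12}^2\lesssim\omega^2k^2$. Hence $\widehat v/(\lbar v)\to1$ in probability.

Combining the three steps gives
\[
\widehat S=\frac{nW}{\sqrt2v}+\frac{\sqrt k}{\sqrt2v}\,\tau_n+o_p(1+\tau_n),\qquad v\asymp\sqrt k .
\]
This holds along every sequence of auxiliary samples of the kind fixed above, and hence uniformly over them. Integrating over $D$ and letting $M\to\infty$ proves both claims.
\end{proof}

\section{Proofs of the Main Results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:ridge}}

\underline{\emph{Part 1. The upper bound.}} We follow the decrease of the residual as points are added, in the spirit of \citet{em}. It suffices to treat $\rho=N\lambda>0$ and then let $\lambda\downarrow0$. Keep $\rho$ fixed, let $R_j$ be the residual operator of the first $j$ points of an i.i.d.\ sequence from $P_0$, and put $\pi_j:=\sup_x\E\ip{K_x}{R_jK_x}$. For $0\ne f\in L^2(P_X)$, let $\mu=I_K^*f$ and
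\[
e_j:=\E\ip\mu{R_j\mu}=\E\int f\cdot(R_j\mu)\,dP_X>0 .
\]
The Sherman--Morrison formula, followed by the Cauchy--Schwarz inequality, gives
\[
e_j-e_{j+1}=\E\int\frac{(R_j\mu)^2(x)}{\rho+\ip{K_x}{R_jK_x}}\,dP_0(x)\ge\frac{\underline c\,e_j^2}{(\rho+\pi_j)\|f\|_{L^2}^2}.
\]
Both $e_j$ and $\pi_j$ are nonincreasing. Thus $e_{j+1}^{-1}-e_j^{-1}\ge\underline c/\{(\rho+\pi_m)\|f\|_{L^2}^2\}$ for $j\ge m$. Summing over $m\le j<2m$, we obtain
\[
e_{2m}\le t_m\|f\|_{L^2}^2,\qquad t_m:=\frac{\rho+\pi_m}{\underline c\,m}.
\]
An arbitrary $\mu\in\HH_K$ equals $I_K^*f+G_t\mu$ with $f=I_K(L+tI)^{-1}\mu$, and $t\|f\|_{L^2}^2+\|G_t\mu\|_K^2=\ip\mu{G_t\mu}$. Taking $t=t_m$ and using $R_{2m}\preceq I$ gives
\begin{equation}\label{eq:up}
\E R_{2m}\preceq2G_{t_m}.
\end{equation}
In particular, $\pi_{2m}\le2C_Kt_m^{1-s}$. Let $F(m):=\rho/m+m^{-1/s}$. By Young's inequality,
\[
t_{2m}\le C(\rho+t_m^{1-s})/m\le CF(m)+2^{-1-1/s}t_m .
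\]
Since $F(m)\le2^{1/s}F(2m)$ and $t_1\le CF(1)$, induction shows that $t_m\le CF(m)$ whenever $m$ is a power of two. For $N\ge2$, choose such an $m$ in $(N/4,N/2]$. Then $t_m\le C\lbar$, and \eqref{eq:up} proves (i). For $N=1$ we have $\lbar\ge1$, so $I\preceq CG_{\lbar}$.

\medskip
\underline{\emph{Part 2. Proof of (iii).}} For $\mu\ne0$ and $t>0$, we use the following notation in the rest of the proof:
\[
\|h\|_t^2:=\|h\|_{L^2}^2+t\|h\|_K^2,\qquad h_0:=(L+tI)^{-1}\mu,\qquad\eta:=\ip\mu{h_0}=\|h_0\|_t^2 .
\]
Then $\ip\mu{G_t\mu}=t\eta$, and $|\ip\mu h|\le\sqrt\eta\,\|h\|_t$ for all $h$.

If $\lambda\ge N^{-1/s}$, take $t=\lambda\ge\lbar/2$. Then $\E|h_0|_D^2\le\overline c\,\eta/\lambda$. By Markov's inequality and \eqref{eq:var}, $\ip\mu{R_{D,\lambda}\mu}\ge\varepsilon\lambda\eta/\overline c$ with probability at least $1-\varepsilon$. This proves both (ii) and (iii) for such $\lambda$. From now on, $\lambda<N^{-1/s}$.

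Let $K$ be of Sobolev type. We use a random version of the classical bump construction. For $t\le1$, put $\delta:=t^{1/(2m)}$. The interpolation inequality for intermediate derivatives gives $\|h\|_t^2\asymp\sum_{|a|\le m}\delta^{2|a|}\int|\partial^ah|^2$. Take a smooth partition of unity $\{\psi_i\}$ whose supports have diameter $O(\delta)$ and bounded overlap, with $|\partial^a\psi_i|\lesssim\delta^{-|a|}$. Let $h_1$ be the sum of $\psi_ih_0$ over those $i$ for which the support of $\psi_i$ meets $D$. Then $h_1\in\HH_K$, and $h_0-h_1$ vanishes on $D$.

Each $i$ is selected with probability at most $CN\delta^p=CNt^s$. The Leibniz rule and the bounded overlap give
\[
\E\|h_1\|_t^2\le CNt^s\sum_i\sum_{|a|\le m}\delta^{2|a|}\int_{\mathcal X\cap\operatorname{supp}\psi_i}|\partial^ah_0|^2\le CNt^s\eta .
\]
If $t$ is a small enough multiple of $N^{-1/s}$, then $\|h_1\|_t\le\sqrt\eta/2$ with probability at least $1-\varepsilon$. On this event, $\ip\mu{h_0-h_1}\ge\eta/2$ and $\|h_0-h_1\|_K^2\le9\eta/(4t)$. By \eqref{eq:var}, $\ip\mu{R_{D,\lambda}\mu}\ge t\eta/9$, which proves (iii).

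\medskip
\underline{\emph{Part 3. Proof of (ii).}} A general RKHS need not contain localized functions. We therefore build the correction $h_1$ from high frequencies, the part of the kernel that acts as a ridge in the analyses of \citet{bllt} and \citet{mmm}.

For real $k\ge1$, let $\HH^k$ be the closed span in $\HH_K$ of the $\phi_j$ with $\sigma_j\le k^{-1/s}$, and let $K^k$ be its kernel. Whenever $k$ is given, $h_0$ and $\eta$ are defined with $t=k^{-1/s}$. Let $D_m$ be an i.i.d.\ sample of size $m$ from $P_0$, and put
\[
Q_\rho(m,k):=\inf_{h\in\HH^k}\Big\{\|h\|_K^2+\rho^{-1}\sum_{x\in D_m}(h_0-h)^2(x)\Big\}.
\]
For $\rho=0$, the infimum is over those $h$ that agree with $h_0$ on $D_m$. If the matrix $K^k_{D_mD_m}+\rho I$ is invertible, then $Q_\rho(m,k)$ is the quadratic form of its inverse at the vector $(h_0(x))_{x\in D_m}$. For $\rho>0$, define also
\[
V_{m,k}(x):=\rho+K^k(x,x)-K^k_{xD_m}(K^k_{D_mD_m}+\rho I)^{-1}K^k_{D_mx},\qquad b(m,k):=\sup_x\E\frac1{V_{m,k}(x)}.
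\]
We have $V_{m,k}\ge\rho$, and $b(m,k)$ is nondecreasing in $m$.

\medskip
\emph{Step 1: A cheap correction gives a lower bound.} Let $R$ be the residual operator of $D_m$ with parameter $\rho\ge0$. We claim that
\begin{equation}\label{eq:step1}
Q_\rho(m,k)\le\frac\eta{8t}\quad\Longrightarrow\quad\ip\mu{R\mu}\ge\frac19\ip\mu{G_t\mu}.
\end{equation}
Let $h_1$ attain $Q:=Q_\rho(m,k)$. Since $h_1\in\HH^k$, we have $\|h_1\|_t^2\le2t\|h_1\|_K^2\le\eta/4$, and so $\ip\mu{h_0-h_1}\ge\eta/2$. Also $|h_0-h_1|_{D_m}^2\le2\|h_0\|_K^2+2Q\le9\eta/(4t)$. The claim follows from \eqref{eq:var}.

If $\mu\in\HH^{k_0}$ with $k_0\le k$, then $h_0-h_1\in\HH^{k_0}$. In that case \eqref{eq:step1} also holds for the residual operator formed from the kernel $K^{k_0}$.

\medskip
\emph{Step 2: The expected cost of the correction.} We show that, for $\rho>0$,
\begin{equation}\label{eq:ghost}
\E Q_\rho(m,k)\le4\overline c\,m\,\eta\,b(2m,k).
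\end{equation}
As in the usual symmetrization argument, extend $D_m$ to an i.i.d.\ sample $x_1,\dots,x_{2m}$. Put $\varsigma_i:=1$ for $i\le m$ and $\varsigma_i:=-1$ for $i>m$, and let $\Omega:=(K^k_{D_{2m}D_{2m}}+\rho I)^{-1}$. Asking $h$ also to fit $-h_0$ at the new points can only increase the infimum. Hence
\[
Q_\rho(m,k)\le\sum_{i,j\le2m}\varsigma_i\varsigma_jh_0(x_i)h_0(x_j)\Omega_{ij}.
\]
By exchangeability, $\E\{h_0(x_i)h_0(x_j)\Omega_{ij}\}$ takes one value $E_1$ for $i=j$ and one value $E_2$ for $i\ne j$. Since $\Omega$ is positive definite, $|E_2|\le E_1$. Since $\sum_i\varsigma_i=0$, we have $\sum_{i\ne j}\varsigma_i\varsigma_j=-2m$. Therefore $\E Q_\rho(m,k)\le2m(E_1-E_2)\le4mE_1$. By the Schur complement formula, $1/\Omega_{11}$ is $V_{2m-1,k}(x_1)$ computed from $x_2,\dots,x_{2m}$. Thus $E_1\le\overline c\|h_0\|_{L^2}^2b(2m,k)$, which proves \eqref{eq:ghost}.

\medskip
\emph{Step 3: A recursion over frequencies.} Let $q:=\max\{2,4C_K/c_K\}$, $k'\ge qk$ and $t':=k'^{-1/s}$. Assumptions~\ref{as:kernel} and~\ref{as:hom} give
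\begin{equation}\label{eq:tail}
\ip{K^k_x}{G_{t'}K^k_x}\ge t'\big\{\mathcal N_x(t')-2\mathcal N_x(k^{-1/s})\big\}\ge\frac{c_K}2k'^{-\beta}.
\end{equation}
Apply Steps 1 and 2 with $\mu=K_x^k$, with the residual operator formed from $K^k$, and with the correction taken from $\HH^{k'}$. By Markov's inequality, for $c_1:=\min\{1,c_K/18\}$,
\[
\PP\{V_{m,k}(x)<c_1k'^{-\beta}\}\le32\,\overline c\,m\,k'^{-\beta-1}\,b(2m,k').
\]
The left side is zero when $k'\ge k_*:=\rho^{-1/\beta}$. Split the range of $V_{m,k}(x)$ at the values $c_1(q^ik)^{-\beta}$, $i\ge1$. This gives a constant $C_1$, independent of $\rho$, $m$ and $k$, such that
\begin{equation}\label{eq:rec}
b(m,k)\le C_1k^\beta+C_1\sum_{i\ge1:\ q^ik<k_*}\frac m{q^ik}\,b(2m,q^ik).
\end{equation}
We claim that
\begin{equation}\label{eq:solved}
b(m,k)\le C_1k^\beta+2C_1^2\,m\,S(k)\quad\text{whenever }m\le\frac k{4C_1},\qquad
S(k):=\sum_{i\ge1:\ q^ik<k_*}(q^ik)^{\beta-1}.
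\end{equation}
We use induction on the number of terms in $S(k)$. If there are none, \eqref{eq:solved} is \eqref{eq:rec}. Otherwise the induction hypothesis applies to every pair $(2m,q^ik)$ in \eqref{eq:rec}, because $q\ge2$. Using $S(q^ik)\le S(k)$ and $\sum_{i\ge1}q^{-i}\le1$, the second term in \eqref{eq:rec} is at most
\[
C_1^2mS(k)+4C_1^3(m/k)\,mS(k)\le2C_1^2mS(k).
\]
This proves \eqref{eq:solved}.

For $k\ge N$, comparison with an integral gives $S(k)\le CN^{\beta-1}\Lambda(\max\{1,k_*/N\})$. Recall that $\beta+1=1/s$. Combining \eqref{eq:ghost} and \eqref{eq:solved}, we find that, for $k/N$ above a fixed constant,
\begin{equation}\label{eq:cost}
\frac t\eta\,\E Q_\rho(N,k)\le C\Big\{\frac Nk+tN^{1/s}\Lambda\big(\max\{1,k_*/N\}\big)\Big\}.
\end{equation}

\medskip
\emph{Step 4: Conclusion.} Take $t=k^{-1/s}:=\delta N^{-1/s}/\Lambda(y_*)$, with $\delta>0$ small. Then $N/k\le\delta^s$ and $t\ge\delta\llow/2$. It is enough to show that $\ip\mu{R_{D,\lambda}\mu}\ge\ip\mu{G_t\mu}/9$ with probability at least $1-\varepsilon$.

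Suppose first that $y_*<N$, so that $\rho=N\lambda>0$. Then $k_*/N=(N^{-1/s}/\lambda)^{1/\beta}\le y_*$, and \eqref{eq:cost} is at most $C(\delta^s+\delta)$. Markov's inequality and \eqref{eq:step1} give the claim for small $\delta$.

Suppose next that $y_*=N$. Since $R_{D,\lambda}\succeq R_{D,0}$, we may take $\lambda=0$. Let $k_1:=AN^2$ with $A\ge1$, and let $\rho_1:=k_1^{-\beta}$. By \eqref{eq:tail} and $G_{t'}\preceq I$, the diagonal entries of $K^{k_1}_{DD}$ are at least $2c_2\rho_1$ for a constant $c_2>0$. The expected sum of its squared off-diagonal entries is at most
\[
\overline c^{\,2}N^2\sum_{j:\ \sigma_j\le k_1^{-1/s}}\sigma_j^2\le CN^2k_1^{-2\beta-1}=C\rho_1^2/A .
\]
Fix $A$ so large that $K^{k_1}_{DD}\succeq c_2\rho_1I$ with probability at least $1-\varepsilon/2$. By \eqref{eq:doubling}, $k\le C\delta^{-s}N^{2-s}$, so $k\le k_1$ for fixed $\delta$ and large $N$. On the event just described we then have $K^k_{DD}\succeq c_2\rho_1I$, and therefore
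\[
Q_0(N,k)\le(1+1/c_2)\,Q_{\rho_1}(N,k).
\]
Apply \eqref{eq:cost} with $\rho_1$, for which $k_*/N=AN$. By \eqref{eq:doubling}, the bound is at most $C(\delta^s+A^\beta\delta)$. For small $\delta$, Markov's inequality shows that $Q_0(N,k)\le\eta/(8t)$ with probability at least $1-\varepsilon$. An application of \eqref{eq:step1} with $\rho=0$ completes the proof. \qed

\subsection{Proofs of Theorems~\ref{thm:null} and~\ref{thm:power}}

Under $H_0$ we have $\tau_n=0$, so Theorem~\ref{thm:null} follows from Proposition~\ref{prop}.

For Theorem~\ref{thm:power}, take any sequence of alternatives in $H_1(\mathcal F_{r,B},\Delta_n)$. Let $f_j$ be the coefficients of $\mathbf f$ in the basis $(\phi_j)$, and put $u:=(\Delta_n/2)^{1/(2r)}$. The source condition gives $\sum_{\sigma_j<u}f_j^2\le u^{2r}=\Delta_n/2$. Hence, for $\mu=I_K^*\mathbf f$,
\[
\ip\mu{G_t\mu}=\sum_j\frac{t\sigma_j}{t+\sigma_j}f_j^2\ge\frac14\min\{t,u\}\,\Delta_n .
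\]
If $\Delta_n/\mathfrak D_n(t)\to\infty$, the right side divided by $a_n$ tends to infinity. Take $t=\llow$ in case (i) and $t=\lbar$ in case (ii). Since $N\ge k_n\to\infty$, Theorem~\ref{thm:ridge} shows that $\tau_n\to\infty$ in probability. By Proposition~\ref{prop}, the power tends to one. The sequence of alternatives was arbitrary, so the convergence is uniform. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\underline{\emph{Step 1. The kernel.}} Let $\mathcal X=\{\pm1\}\times\{\pm1\}^{\mathbb N}$ carry the uniform product distribution, and identify it with the Cantor set in $\mathbb R$. Write $x=(z,u)$. A Walsh function $\chi$ is a finite product of coordinates of $u$. Its level is the largest index in the product, and the constant function has level $0$. There are $2^{i-1}$ Walsh functions of level $i\ge1$. A cylinder of depth $i$ is a set obtained by fixing $u_1,\dots,u_i$.

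We may assume that $\varphi_n\ge1$ is nondecreasing. For real $k\ge1$, let $l(k)$ be the largest integer $l\ge0$ such that
\[
2^{4l}\le k\qquad\text{and}\qquad2^{6\beta l}\le\varphi_{\lceil\sqrt k\rceil}.
\]
Then $l(k)$ increases to infinity, so $\kappa_i:=\sup\{k\ge1:l(k)<i\}$ is finite for each $i\ge1$. Put $\vartheta_0:=1$ and $\vartheta_i:=2^{-i/s}\kappa_i^{-2/s}$. By construction,
\begin{equation}\label{eq:theta}
\sum_{i>l(k)}2^i\vartheta_i\le Ck^{-2/s}.
\end{equation}
With $i(\chi)$ the level of $\chi$, define
\[
K_1(u,u'):=\sum_\chi2^{-i(\chi)/s}\chi(u)\chi(u'),\qquad
K_2(u,u'):=\sum_\chi\vartheta_{i(\chi)}\chi(u)\chi(u'),
\]
and let $K(x,x'):=K_1(u,u')+zz'K_2(u,u')$. The series converge uniformly, so $K$ is continuous. Its eigenfunctions $\chi(u)$ and $z\chi(u)$ form an orthonormal basis and have modulus one. Since $0<\vartheta_i\le2^{-i/s}$, all eigenvalues are positive and $\sigma_j\asymp j^{-1/s}$. The quantity $\mathcal N_x(t)$ does not depend on $x$, and so Assumptions~\ref{as:kernel} and~\ref{as:hom} hold. The sample mean satisfies Assumption~\ref{as:model}(iii) by Chebyshev's inequality.

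\medskip
\underline{\emph{Step 2. Matched pairs remove the signal.}}

\begin{lemma}\label{lem:pairs}
Let $\mu_0:=I_K^*f_0$, where $f_0(z,u):=z$. For every admissible tuning, $\ip{\mu_0}{R_{D,\lambda}\mu_0}\le C\sqrt{\varphi_n}\,\llow$ with probability tending to one.
\end{lemma}

\begin{proof}
Put $l:=l(k_n)$. For large $n$ we have $k_n\le\min\{N,n^2\}$. Hence $l\to\infty$, $2^{4l}\le N$ and $2^{3\beta l}\le\sqrt{\varphi_n}$. Choose the integer $M$ with $N\le2^M<2N$. We call cylinders of depth $l$ \emph{blocks} and cylinders of depth $M$ \emph{cells}. A cell is \emph{matched} if it contains auxiliary points of both signs $z$.

Each cell is matched with probability bounded away from zero. The number of matched cells in a given block changes by at most one when one auxiliary point is changed. By the Efron--Stein inequality, its variance is at most $N$. Chebyshev's inequality and a union bound show that every block contains at least $cN2^{-l}$ matched cells, except on an event of probability at most $C2^{3l}/N\to0$.

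Condition on the signs and the first $M$ coordinates of all auxiliary points, and suppose that every block has this many matched cells. In each matched cell $\mathsf c$, let $(1,u_{\mathsf c})$ and $(-1,u'_{\mathsf c})$ be the first points of each sign. Let $M_{\mathsf c}\ge M$ be the length of the common prefix of $u_{\mathsf c}$ and $u'_{\mathsf c}$. The variables $\gamma_{\mathsf c}:=2^{M_{\mathsf c}-M}$ are conditionally i.i.d., and $\PP(\gamma_{\mathsf c}>v)\ge1/(2v)$ for $v\ge1$. Put
\[
y:=\min\{y_*,N2^{-3l}\}\ge1,\qquad T_{\mathsf c}:=\min\{\gamma_{\mathsf c},y\}^\beta .
\]
The tail bound gives $\E T_{\mathsf c}\ge c\Lambda(y)$ and $\E T_{\mathsf c}\ge y^{\beta-1}/2$. The latter implies $\E T_{\mathsf c}^2\le y^\beta\E T_{\mathsf c}\le2y(\E T_{\mathsf c})^2$. By Chebyshev's inequality and a union bound,
\begin{equation}\label{eq:blocks}
\sum_{\mathsf c\subset\mathsf b}T_{\mathsf c}\ge cN2^{-l}\Lambda(y)\qquad\text{for every block }\mathsf b,
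\end{equation}
except on an event of probability at most $C2^{2l}y/N\le C2^{-l}\to0$. Here and below, sums run over matched cells.

For $\mathsf c\subset\mathsf b$, put $w_{\mathsf c}:=2^{-l}T_{\mathsf c}/\sum_{\mathsf c'\subset\mathsf b}T_{\mathsf c'}$. In the minimum in \eqref{eq:var}, give weight $w_{\mathsf c}/2$ to $(1,u_{\mathsf c})$, weight $-w_{\mathsf c}/2$ to $(-1,u'_{\mathsf c})$, and weight zero to all other points. In the decomposition $\HH_K\cong\HH_{K_1}\oplus\HH_{K_2}$, we have $K_{(z,u)}=(K_{1,u},zK_{2,u})$ and $\mu_0=(0,1)$. Therefore
\[
\ip{\mu_0}{R_{D,\lambda}\mu_0}\le\frac14\Big\|\sum_{\mathsf c}w_{\mathsf c}(K_{1,u_{\mathsf c}}-K_{1,u'_{\mathsf c}})\Big\|_{K_1}^2
+\Big\|1-\sum_{\mathsf c}\frac{w_{\mathsf c}}2(K_{2,u_{\mathsf c}}+K_{2,u'_{\mathsf c}})\Big\|_{K_2}^2+\frac\rho2\sum_{\mathsf c}w_{\mathsf c}^2 .
\]

The weights in the middle term define a probability measure giving mass $2^{-l}$ to each block. This measure integrates all Walsh functions of level at most $l$ exactly. By \eqref{eq:theta}, the middle term is at most $\sum_{i>l}2^i\vartheta_i\le C\lbar^{\,2}$. Now \eqref{eq:doubling} gives $\Lambda(y_*)\le C\min\{N^\beta,\lbar/\lambda\}$. Considering $\lambda\le N^{-1/s}$ and $\lambda>N^{-1/s}$ separately shows that $\lbar\Lambda(y_*)\le C$. The middle term is thus at most $C\llow$.

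The sum of $\chi(u)\chi(u')$ over level $i\ge1$ is $u_iu_i'\prod_{j<i}(1+u_ju_j')$, so $K_1(u,u')$ depends only on the length of the common prefix. It follows that $K_{1,u_{\mathsf c}}-K_{1,u'_{\mathsf c}}$ vanishes outside $\mathsf c$. By the reproducing property, these differences are orthogonal for distinct cells. Their squared norms are at most $4\sum_{i>M_{\mathsf c}}2^{i-i/s}\le C2^{-\beta M_{\mathsf c}}$. Moreover, $N^{-\beta}\le N\lbar$ and $T_{\mathsf c}\le y_*^\beta\le\lbar/\lambda$, so that
\[
2^{-\beta M_{\mathsf c}}+\rho\le2N\lbar/T_{\mathsf c}.
\]
By \eqref{eq:blocks}, the first and third terms together are at most
\[
CN\lbar\sum_{\mathsf c}\frac{w_{\mathsf c}^2}{T_{\mathsf c}}
=CN\lbar\sum_{\mathsf b}\frac{2^{-2l}}{\sum_{\mathsf c\subset\mathsf b}T_{\mathsf c}}\le\frac{C\lbar}{\Lambda(y)}.
\]
Finally, $y_*\le2^{3l}y$, and \eqref{eq:doubling} gives $\lbar/\Lambda(y)\le C2^{3\beta l}\llow\le C\sqrt{\varphi_n}\,\llow$.
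\end{proof}

\underline{\emph{Step 3. The alternatives.}} Note that $\Delta_n\to0$. For those $n$ with $\mathfrak D_n(\llow)=a_n/\llow$, take $\mathbf f:=\sqrt{\Delta_n}\,z$, which is an eigenfunction with eigenvalue one. By Lemma~\ref{lem:pairs}, with probability tending to one,
\[
\tau_n\le C\Delta_n\sqrt{\varphi_n}\,\llow/a_n\le C/\sqrt{\varphi_n}.
\]
For the other $n$, take $\mathbf f:=\sqrt{\Delta_n}\,u_i$, where $i$ is the largest integer with $2^{-i/s}\ge\Delta_n^{1/(2r)}$. Since $R_{D,\lambda}\preceq I$,
\[
\tau_n\le\Delta_n2^{-i/s}/a_n\le C\Delta_n^{1+1/(2r)}/a_n\le C/\varphi_n .
\]
In both cases, for large $n$, the function $\mathbf f$ has mean zero, belongs to $\mathcal F_{r,B}$, and satisfies $\|\mathbf f\|_{L^2}^2=\Delta_n$. It is therefore the residual function of the model $Y=\mathbf f(X)+e$. Proposition~\ref{prop} shows that the rejection probability tends to $\alpha$ along this sequence. \qed

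\subsection{Proof of Corollary~\ref{cor}}

For $\lambda=0$,
\[
\mathfrak D_n(\llow)=\max\Big\{\frac{\sqrt N\,\Lambda(N)}n,\ \big(nN^{\beta+1/2}\big)^{-2r/(2r+1)}\Big\}.
\]
The first term increases with $N$ and the second decreases. The order of $\Lambda(N)$ is $1$, $\log N$ or $N^{\beta-1}$ according as $s>1/2$, $s=1/2$ or $s<1/2$. Substituting, and using $\widetilde s=1-1/(2\beta)$, shows that both terms have order $\Delta_n^*$ at $N\asymp N_n^*$. Hence $\mathfrak D_n(\llow)\gtrsim\Delta_n^*$ for all $N$. The exponent of $n$ in $N_n^*$ lies in $(0,2)$, so this choice is admissible.

Part (i) now follows from Theorems~\ref{thm:null} and~\ref{thm:power}(i). Part (ii) follows from Theorem~\ref{thm:sharp}, with $\varphi_n$ a small constant multiple of $\Delta_n^*/\Delta_n$. Part (iii) follows from Theorems~\ref{thm:null} and~\ref{thm:power}(ii), by the same calculation with $\Lambda$ replaced by one. \qed

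\section{An Additional Example}

\begin{example}[Homogeneity cannot be omitted]\label{ex:inhom}
Use the space and the kernels $K_1,K_2$ of Appendix~\ref{app:sharp}, now with $\vartheta_i:=\exp(-2^i)$, and let
\[
K(x,x'):=\mathbf 1\{z=z'=1\}K_1(u,u')+\mathbf 1\{z=z'=-1\}K_2(u,u').
\]
The eigenfunctions $\sqrt2\,\mathbf 1\{z=\pm1\}\chi(u)$ are uniformly bounded and $\sigma_j\asymp j^{-1/s}$, so Assumption~\ref{as:kernel} holds. Take the constant null model and the fixed departure $\mathbf f:=b\,\mathbf 1\{z=-1\}u_1$, which belongs to $\mathcal F_{r,B}$ for small $b>0$.

Choose $l$ with $2^l\asymp\sqrt N$. With probability tending to one, every cylinder of depth $l$ contains an auxiliary point with $z=-1$. Give one such point in each cylinder the weight $b\,2^{-l-1}u_1$. The resulting rule reproduces $\int h\mathbf f\,dP_X$ for all eigenfunctions $h$ supported on $\{z=1\}$, and for all the others of level at most $l$. By \eqref{eq:var}, with $\mu=I_K^*\mathbf f$,
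\[
\ip\mu{R_{D,0}\mu}\le C\sum_{i>l}2^i\exp(-2^i)\le C\exp(-c\sqrt N).
\]
Thus $\tau_n\to0$ in probability for every admissible $N\ge(\log n)^3$. By Proposition~\ref{prop}, the power of the ridgeless test against this fixed alternative tends to $\alpha$, whatever the value of $s$.
\end{example}

\end{document}
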